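\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\newtheorem{The}{Theorem}
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{assump}{Assumption}
\def\E{\mathbb{E}}
\def\gD{\mathcal{D}}\def\gL{\mathcal{L}}\def\gU{\mathcal{U}}\def\gH{\mathcal{H}}
\def\gR{\mathcal{R}}\def\gX{\mathcal{X}}\def\gT{\mathcal{T}}
\def\FDR{\operatorname{FDR}}\def\Pow{\operatorname{Pow}}\def\Var{\operatorname{Var}}

\title{\Large Exchange Rates between Null, Alternative and Unlabelled Data in Conformalized Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformalized multiple testing draws on labelled nulls, labelled alternatives and unlabelled test points. We determine what each kind of data is worth in terms of the other two when alternatives are rare. Given two triples of sample sizes, we ask whether every detector trained on the first can be matched by a procedure that uses the second and controls the false discovery rate under exchangeability alone. The match is in power, at every distribution where the detector keeps its marginal error rate. We give an explicit condition that is necessary and sufficient up to constant factors, with no restriction on the detector or on the two class distributions. At level $\alpha$ and prevalence $\rho\le\alpha^2$, replacing one null takes $\rho/\alpha$ alternatives and $1/\alpha$ unlabelled points. Replacing one alternative takes $\log(1/\rho)/(\alpha\rho)$ nulls and $\log(1/\rho)/\rho$ unlabelled points. Only about $1/(\alpha\rho)$ calibration nulls are irreplaceable. We also show that pooling all labelled nulls with the test data costs a factor of order $1/\alpha$ in worst-case sample size.
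\end{abstract}

\section{Introduction}

Conformalized multiple testing lets a learned score decide which unlabelled observations to flag, while keeping a finite-sample bound on the errors. It is used for outlier detection \citep{bates} and for screening candidates \citep{jin}. In such tasks the observations of interest are rare, and different kinds of data have very different costs.

Three datasets may be available: $n_0$ labelled nulls $\gD_0$, $n_1$ labelled alternatives $\gD_1$, and $m$ unlabelled test points $\gD_u$. Their index sets are $\gL_0$, $\gL_1$ and $\gU$. The set $\gU$ splits into unknown null and non-null parts $\gH_0$ and $\gH_1$. A procedure, possibly randomised, returns $\gR\subseteq\gU$ and must keep the false discovery rate below a given level:
\[
\FDR=\E\left[\frac{|\gR\cap\gH_0|}{1\vee|\gR|}\right]\le\alpha .
\]

Existing methods learn their scores from different datasets. \citet{bates} use nulls, \citet{marandon} add the test points, and \citet{liang} add labelled alternatives. \citet{huo} place all of these in one permutation framework, ECOT, and argue for full data efficiency. Their method ECOT-bi trains a classifier on $\gD_1$ against the pool $\gD_0\cup\gD_u$, and calibrates on all of $\gD_0$.

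That framework shows that any use of the three datasets can be made valid. It leaves open how much power each dataset can contribute. Can labelled alternatives take over the training role of the nulls, and how many are needed? Can any amount of null and test data make up for having no labelled alternatives? More generally, when is one triple of sample sizes as good as another?

\subsection{Preview of contributions}

We compare sample sizes without fixing a model or a class of scores. The benchmark is an arbitrary detector trained on $k_0$ nulls, $k_1$ alternatives and $k_u$ unlabelled points. It needs no validity guarantee. We ask for one valid procedure, using sizes $(n_0,n_1,m)$, that is nearly as powerful at \emph{every} distribution where the detector keeps its marginal FDR. Write $\rho$ for the prevalence of alternatives among the test points. Our contributions are as follows.

\begin{itemize}
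\item[(i)] \textbf{A characterisation of sufficient data.} Theorem~\ref{thm:main} describes, up to constant factors, all triples $(n_0,n_1,m)$ for which this is possible. About $1/(\alpha\rho)$ nulls are always needed. Beyond that, any one dataset can be replaced by the other two at the rates in Table~\ref{tab}. Each entry is necessary even if the other replacement dataset is arbitrarily large.
\item[(ii)] \textbf{Training on nulls without labelled nulls.} For the first row we evaluate the detector against a product of random signed measures. These cancel most of the alternatives in the test data, at a cost linear in the detector's sample size.
\item[(iii)] \textbf{The cost of pooling.} Theorem~\ref{thm:pool} treats procedures that, like ECOT-bi, hide all null labels from the score. With $n_0=m$ and $n_1\approx\rho m$, they can match all supervised detectors trained on order $\alpha m$ labelled points, and no more. Unrestricted valid procedures reach order $m$.
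\end{itemize}

\begin{table}[h]
\centering
\caption{Data needed to replace one training point, up to constant factors.}\label{tab}
\begin{tabular}{lccc}
\toprule
Point replaced & Nulls & Alternatives & Unlabelled\\
\midrule
Null & -- & $\rho/\alpha$ & $1/\alpha$\\
Alternative & $\log(1/\rho)/(\alpha\rho)$ & -- & $\log(1/\rho)/\rho$\\
Unlabelled & $1$ & $\rho$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The closest result on sample sizes is due to \citet{mary}. For a fixed score and $s$ detectable alternatives, they show that the Benjamini--Hochberg (BH) procedure on conformal p-values mimics its oracle once $n_0$ is of order $m/(\alpha s)$. They also prove an impossibility result for general procedures. Our calibration condition is their boundary with $s=\rho m$. More recent studies of power under finite calibration include \citet{gao} and \citet{hennhofer}. For learned scores, \citet{marandon} give power guarantees for AdaDetect, which uses no labelled alternatives. To our knowledge, no earlier result gives matching bounds on the trade-off among the three datasets.

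In positive-unlabelled learning, expectations under one class are recovered from the other class and the mixture \citep{denis,plessis}. Our signed measures start from this identity. \citet{niu} compare the three pairs of datasets through upper bounds for empirical risk minimisers, and \citet{mansouri} give upper and lower bounds for VC classes. These results concern classification error over a fixed class. We treat arbitrary detectors under an FDR constraint, in the spirit of the deficiency of \citet{lecam}.

Two devices are borrowed. Running a learner on many guessed training sets and validating the outputs goes back to \citet{kearns}, and is the basis of the reductions of \citet{hopkins}. Our testing step is a form of randomised pruning \citep{fithian,jinw}.

\subsection{Organisation of the paper}

Section~\ref{sec:frame} sets up the comparison and states the main theorem. Section~\ref{sec:proc} describes procedures that attain the rates. Section~\ref{sec:pool} treats pooling, and Section~\ref{sec:conc} lists limitations. All proofs are in the Appendix.

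\section{Framework for comparing data budgets}\label{sec:frame}

Covariates lie in a standard Borel space $\gX$. Throughout, $0<\alpha\le1/10$, $0<\rho\le\alpha/2$ and $n_0,m\ge1$. The letters $C,c$ denote positive universal constants that may change from line to line, and $Pf=\int f\,dP$.

\begin{assump}[Null exchangeability]\label{as}
Given $\gH_0$ and the points indexed by $\gL_1\cup\gH_1$, the points indexed by $\gL_0\cup\gH_0$ are exchangeable.
\end{assump}

A procedure is \emph{valid} if $\FDR\le\alpha$ whenever Assumption~\ref{as} holds. Validity therefore cannot depend on the prevalence, or on $\gD_1$ resembling the test alternatives.

Power is measured in the two-group model with an arbitrary pair $P=(P_0,P_1)$. All points are independent, $\gD_0$ is drawn from $P_0$, and $\gD_1$ is drawn from $P_1$. Each test point is non-null with probability $\rho$, so its law is $Q=(1-\rho)P_0+\rho P_1$. We set
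\[
\Pow_P(\gR)=\E|\gR\cap\gH_1|/(\rho m).
\]

\begin{Def}[Detector]
A detector with budget $k=(k_0,k_1,k_u)$ is a measurable map $\phi(x;\gT)\in[0,1]$, the probability of flagging $x$. The training set $\gT$ consists of $k_0$, $k_1$ and $k_u$ independent draws from $P_0$, $P_1$ and $Q$. Put $\bar\phi(x)=\E\phi(x;\gT)$. The power of the detector is $P_1\bar\phi$. It meets level $\alpha$ at $P$ if $P_0\bar\phi\le\alpha Q\bar\phi$.
\end{Def}

Every multiple testing procedure with $k_u+1$ test points defines a detector with the same power: insert $x$ at a random test position and record the probability that it is rejected. Meeting level $\alpha$ then says that the marginal FDR, $\E|\gR\cap\gH_0|/\E|\gR|$, is at most the usual BH level $(1-\rho)\alpha$. The marginal FDR is also the criterion for optimal scores in \citet{marandon} and \citet{huo}.

\begin{Def}[Deficiency]
The deficiency of $n=(n_0,n_1,m)$ relative to $k$ is
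\[
\Delta(n,k)=\sup_{\gX,\phi}\ \inf_{\gR\ \mathrm{valid}}\ \sup_{P:\ \phi\ \mathrm{meets\ level}\ \alpha}\ \{P_1\bar\phi-\Pow_P(\gR)\}_+ .
\]
Here $\phi$ has budget $k$, and $\gR$ uses sample sizes $n$. The procedure may depend on $\phi$, $\alpha$ and $\rho$, but not on $P$.
\end{Def}

The deficiency is governed by $\Gamma=\max\{\Gamma_c,\Gamma_0,\Gamma_1,\Gamma_u\}$, where
\begin{align*}
\Gamma_c&=\frac1{\alpha\rho n_0}, &
\Gamma_0&=\frac{k_0}{n_0+\alpha\min\{m,n_1/\rho\}},\\
\Gamma_1&=\frac{k_1}{1+n_1+\rho\min\{\alpha n_0,m\}/\log(1/\rho)}, &
\Gamma_u&=\frac{k_u}{m+\min\{n_0,n_1/\rho\}} .
\end{align*}

\begin{The}\label{thm:main}
There are universal constants $C$ and $C_0$ such that, for all $n$ and $k$:
\begin{itemize}
\item[(i)] $\Delta(n,k)\le C\{\Gamma^{1/5}+(\rho m)^{-1/2}\}$;
\item[(ii)] if $\rho\le\alpha^2$ and $\Gamma\ge C_0$, then $\Delta(n,k)\ge1/10-(\rho m)^{-1/2}$.
\end{itemize}
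\end{The}

Fix a tolerance $\varepsilon\le1/20$, and suppose that $\rho\le\alpha^2$ and $\rho m\ge C/\varepsilon^2$. Then $\Gamma\le c\varepsilon^5$ is sufficient for $\Delta\le\varepsilon$, and $\Gamma\le C_0$ is necessary. The gap between these conditions does not depend on $\alpha$, $\rho$ or any of the six sample sizes. In the special cases below, $\gtrsim$ hides factors that depend only on $\varepsilon$.

\begin{Rem}
The lower bounds for $\Gamma_0,\Gamma_1,\Gamma_u$ use FDR control only on a known finite family of distributions. In this comparison, the whole price of distribution-free validity is thus the condition on $\Gamma_c$. The restriction $\rho\le\alpha^2$ enters only through $\Gamma_1$. Without it, (ii) holds with $\log(\alpha/\rho)$ in place of $\log(1/\rho)$.
\end{Rem}

\subsection{Special case: no labelled alternatives}

Let $n_1=0$, as in AdaDetect, and let $k_1$ exceed a universal constant. The necessary and sufficient conditions become
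\[
n_0\gtrsim k_0+\frac{k_1\log(1/\rho)}{\alpha\rho},\qquad m\gtrsim k_u+\frac{k_1\log(1/\rho)}{\rho}.
\]
Labelled alternatives can always be dispensed with. However, it is not enough for the test set to contain $k_1$ alternatives, however many nulls are available.

\subsection{Special case: few labelled nulls}

Suppose $n_0\le k_0/(2C_0)$. The conditions become
\[
n_0\gtrsim\frac1{\alpha\rho},\qquad n_1\gtrsim k_1+\frac{\rho k_0}{\alpha},\qquad m\gtrsim k_u+\frac{k_0}{\alpha}.
\]
The required number of nulls no longer depends on the detector. So the idea behind ECOT-bi, that labelled alternatives free the nulls for calibration, works against every detector, and these conditions give its price.

\section{Procedures attaining the exchange rates}\label{sec:proc}

Our procedures learn a function $\psi:\gX\to[0,1]$ from a small fraction of the data and then test with it. Put $\beta=\alpha\rho/(1-\alpha+\alpha\rho)\in[\alpha\rho,2\alpha\rho]$ and define
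\[
y(\psi)=P_1\psi,\qquad z(\psi)=P_0\psi/\beta,\qquad v(\psi)=y-(z-y)_+=\min\{y,2y-z\}.
\]
A direct calculation gives
\begin{equation}\label{eq:id}
P_0\psi-\alpha Q\psi=\alpha\rho(z-y).
\end{equation}
Hence $v(\bar\phi)=P_1\bar\phi$ when $\phi$ meets level $\alpha$. The functional $v$ is concave and at most $1$, and $v\ge0$ implies $z\le2$.

\subsection{Testing with a learned function}

\begin{algorithm}[h]
\caption{Conformal testing with a learned function}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A function $\psi$; $n_c$ labelled nulls and $m'$ test points not used to learn it.
\STATE \textbf{Score construction}: for each of these points draw $I_i\sim\mathrm{Bernoulli}(\psi(X_i))$ independently. Let $V$ and $F$ count the flagged labelled nulls and flagged test points.
\STATE \textbf{P-value computation}: give each flagged test point $\hat p=(1+V)/(1+n_c)$.
\STATE \textbf{Testing procedure}: with probability $\min\{1,\alpha F/(m'\hat p)\}$ reject all flagged test points. Otherwise reject none.
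\ENSURE Rejection set $\gR$.
\end{algorithmic}
\end{algorithm}

\begin{Pro}\label{pro:test}
If the training indices are chosen independently of the data, Algorithm~\ref{alg} is valid. In the two-group model, conditionally on the training indices and $\psi$,
\[
\E|\gR\cap\gH_1|/(\rho m')\ge v(\psi)_+-(\rho m')^{-1/2}-3(\alpha\rho n_c)^{-1/2}.
\]
\end{Pro}

\subsection{Replacing one dataset by the other two}

It remains to learn $\psi$ with a value close to that of the detector.

\begin{Pro}\label{pro:train}
Let $\phi$ have budget $k$, and let $\gamma=T^{-1/2}$ for a positive integer $T$. One can learn $\psi$ with $\E v(\psi)_+\ge v(\bar\phi)-C\gamma$ at every $P$, using $C\gamma^{-4}$ times any one of these budgets:
\begin{itemize}
\item[(a)] $(k_0,\ k_1,\ k_u)$;
\item[(b)] $(0,\ k_1+\rho k_0/\alpha,\ k_u+k_0/\alpha)$, provided $\alpha\rho k_0\ge1$;
\item[(c)] $\big(k_0+k_1\log(1/\rho)/(\alpha\rho),\ 0,\ k_u+k_1\log(1/\rho)/\rho\big)$;
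\item[(d)] $(k_0+k_u,\ k_1+\rho k_u,\ 0)$.
\end{itemize}
In (b) with $k_u=0$, the unlabelled points may instead be drawn from $Q'=(1-\rho')P_0+\rho'P_1$ for any known $\rho'\in[\rho/2,\rho]$.
\end{Pro}

For (c), we train on many random subsets of the unlabelled data as if they were alternatives, and select among the results. The same method for nulls would need about $e^{\rho k_0}$ subsets. Selecting among them would take $\rho k_0/\alpha^2$ alternatives, which is too many by a factor $1/\alpha$.

To remove this factor, we first reduce the contamination from $\rho'$ to about $\alpha\rho'$. Put $\lambda=(1-\alpha)\rho'$, $h=\lambda/(1-\lambda)$ and
\begin{equation}\label{eq:G}
G=Q'+h(Q'-P_1)=\frac{(1-\rho')P_0+\alpha\rho'P_1}{1-\lambda}.
\end{equation}
We have no sample from $G$. Instead, draw $U\sim Q'$, $A\sim P_1$ and $\xi\sim\mathrm{Bernoulli}(h)$ independently, and form the signed measure
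\[
\nu=\delta_U+\xi(\delta_U-\delta_A).
\]
The point $A$ is needed only when $\xi=1$. A \emph{signed sample} $\mu$ is the average of $\lceil13/\alpha\rceil$ independent copies of $\nu$.

\begin{Lem}\label{lem:signed}
Let $\mu_1,\dots,\mu_N$ be independent signed samples. For every bounded measurable $\Phi$ on $\gX^N$, the variable $\widehat\Phi=\int\Phi\,d\mu_1\cdots d\mu_N$ satisfies
\[
\E\widehat\Phi=G^{\otimes N}\Phi,\qquad \E\widehat\Phi^2\le G^{\otimes N}\Phi^2 .
\]
\end{Lem}

The total variation of the product measure can grow exponentially in $N$, but the second moment does not. The contamination left in $G$ is what makes the bound hold.

\subsection{Unknown prevalence}

The constructions use $\rho$ for power only. It can be dropped at the cost of a logarithm in the baseline sample sizes and a small additive loss.

\begin{Pro}\label{pro:unknown}
Fix $\phi$ and $\gamma\in(0,1)$, and put $N=n_0+m+k_u$. There is a valid procedure, not depending on $\rho$, whose power is at least $P_1\bar\phi-C(\gamma+\alpha\rho)$ at every $(P,\rho)$ such that $\phi$ meets level $\alpha$, $\Gamma\le\gamma^5$ and $\rho\min\{\alpha n_0,m\}\ge\gamma^{-3}\log N$.
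\end{Pro}

\section{The cost of pooling null and test data}\label{sec:pool}

\begin{Def}[Pooled procedure]
List the points of $\gD_0\cup\gD_u$ in uniformly random order. A pooled procedure scores the entries using only this list, $\gD_1$ and independent randomness. It rejects the test points whose score exceeds a threshold, which may depend on all the data.
\end{Def}

This class contains ECOT-bi with any classifier, with or without the purification step of \citet{huo}. Let $\Delta_{\rm pool}$ be the deficiency with the infimum restricted to valid pooled procedures.

\begin{The}\label{thm:pool}
Let $n_0\le m$ and $k=(k_0,k_1,0)$ with $k_1\le\rho k_0$. Put $\Gamma_p=k_0/(\alpha\min\{m,n_1/\rho\})$. There are universal constants $C,C_0,c_0$ such that:
\begin{itemize}
\item[(i)] if $\alpha\rho k_0\ge1$, then $\Delta_{\rm pool}(n,k)\le C(\Gamma_p^{1/5}+\Gamma_c^{1/2}+\rho)$;
\item[(ii)] if $\alpha\le c_0$ and $\min\{\Gamma_p,\alpha\rho k_0,\alpha\rho m\}\ge C_0$, then $\Delta_{\rm pool}(n,k)\ge1/10$.
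\end{itemize}
\end{The}

The index $\Gamma_p$ is $\Gamma_0$ with $n_0$ deleted. Up to constants, pooled nulls therefore add nothing to worst-case training. Take $n_0=m$ and $n_1\approx\rho m$, with $\alpha^2\rho m$ large. Theorem~\ref{thm:main} then allows $k_0$ of order $m$, whereas pooled procedures allow exactly order $\alpha m$. The loss comes from pooling, not from the general ECOT framework, which permits scores that use the null labels.

\section{Concluding Remarks}\label{sec:conc}

Several questions remain open. First, the rates are worst-case over detectors, and a particular model may admit better ones. Second, the constructions call the detector exponentially many times, so they show what the data permit and are not practical algorithms. Third, we do not claim that the exponent $1/5$ is sharp, and the two bounds need not match when $\rho>\alpha^2$. Finally, the benchmark is held to the marginal FDR. A benchmark held only to the FDR may gain power by randomising the size of its rejection set, and we have not covered that gain.

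\appendix
\section{Technical details}

\subsection{Auxiliary lemmas}

\begin{Lem}[Truncation]\label{lem:trunc}
Let $\hat f$ be a random real function with $\E\hat f(x)=f(x)\in[0,1]$ and $\Var\hat f(x)\le\gamma^2f(x)$ for all $x$. Then $\psi=\min\{1,(\hat f-\gamma)_+\}$ satisfies $\E v(\psi)_+\ge v(f)-5\gamma$.
\end{Lem}

\begin{proof}
We may assume $v(f)\ge0$, so that $z(f)\le2$. Since $(t-\gamma)_+\le t^2/(4\gamma)$, at every $x$ we have
\[
\E(\psi-f)_+\le\E(\hat f-f-\gamma)_+\le\gamma f/4,\qquad \E(f-\psi)_+\le\gamma+\E|\hat f-f|\le2\gamma .
\]
Take expectations in $v(\psi)\ge v(f)-2P_1(f-\psi)_+-P_0(\psi-f)_+/\beta$.
\end{proof}

\begin{Lem}[Selection]\label{lem:select}
Let $\psi_1,\dots,\psi_M:\gX\to[0,1]$ be fixed, with one of them equal to zero. Let $\Lambda=\log(2M)$, $\gamma\le1$ and $\rho'\in[\rho/2,\rho]$. One can select $\hat\psi$ from this list with $\E v(\hat\psi)\ge\max_iv(\psi_i)-C\gamma$, given at least
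\begin{itemize}
\item[(a)] $\Lambda/(\gamma^2\alpha\rho)$ draws from $P_0$ and $\Lambda/(\gamma^2\rho)$ draws from $Q'$; or
\item[(b)] $\Lambda/(\gamma\alpha)^2$ draws from $P_1$ and $\Lambda/(\gamma^2\alpha^2\rho)$ draws from $Q'$.
\end{itemize}
\end{Lem}

\begin{proof}
Suppose $M$ functions take values in $[0,\sigma]$ and have variances at most $\sigma$. Take at least $\sigma\Lambda/\delta^2$ observations, with $\delta\le1$. By Bernstein's inequality and a union bound, the largest error of their empirical means has second moment at most $C\delta^2$.

Write $y_i,z_i$ for $y(\psi_i),z(\psi_i)$, and put $w_i=(1+z_i)^{1/2}$. The bound applies to $\psi_i/(\beta w_i)$ under $P_0$ with $\sigma=1/\beta$, and to $\psi_i$ under $P_1$ with $\sigma=1$. It also applies to $\psi_i/(\rho w_i)$ under $Q'$ with $\sigma=1/\rho$, because
\[
Q'\psi_i/\rho=(\rho'/\rho)y_i+c'z_i,\qquad c'=(1-\rho')\beta/\rho\in[\alpha/2,2\alpha].
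\]
In case (a), take $\delta=\gamma$, estimate $z_i$ and $Q'\psi_i$ empirically, and solve for $y_i$. In case (b), take $\delta=\alpha\gamma$, estimate $y_i$ and $Q'\psi_i$, and solve for $z_i$. In both cases
\[
D=\max_i\frac{|\hat y_i-y_i|+|\hat z_i-z_i|}{w_i}\quad\text{satisfies}\quad\E D^2\le C\gamma^2 .
\]

Select the first maximiser of $\hat v_i=\min\{\hat y_i,2\hat y_i-\hat z_i\}$, and note that $|\hat v_i-v(\psi_i)|\le2Dw_i$. The selected index has $\hat v_i\ge0$. Hence $w_i^2\le3+2Dw_i$, which gives $w_i\le2+2D$. The best index has $v\ge0$, so its weight is at most $2$. The loss is therefore at most $8D+4D^2$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:test}}

Condition on $\gH_0$ and the training step. For a remaining null test point $j$, the flag $I_j$ and the $n_c$ calibration flags are exchangeable. Thus $\E[I_j/(I_j+V)]\le1/(n_c+1)$, with $0/0=0$. Summing over these $j$ gives
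\[
\FDR\le\sum_j\frac{\alpha(n_c+1)}{m'}\,\E\frac{I_j}{I_j+V}\le\alpha .
\]

For the power we may assume $v(\psi)>0$ and $\alpha\rho n_c\ge1$. Put $q=Q\psi\ge\rho y$ and $\hat q=F/m'$. A test point is non-null and flagged with probability $\rho y$. Conditioning on this event increases $F$ stochastically and does not affect $V$. So the normalised power is at least
\[
y\,\E\min\Big\{1,\frac{\alpha\hat q}{\hat p}\Big\}\ge y-\frac yq\E(q-\hat q)_+-\frac{y}{\alpha q}\E(\hat p-\alpha q)_+ ,
\]
where we used $(1-s)/(1+t)\ge1-s-t$ for $s,t\ge0$. The middle term is at most $y(qm')^{-1/2}\le(\rho m')^{-1/2}$. By \eqref{eq:id} and $P_0\psi\le4\alpha\rho$, the last term is at most
\[
(z-y)_++\frac{1/n_c+(P_0\psi/n_c)^{1/2}}{\alpha\rho}\le(z-y)_++3(\alpha\rho n_c)^{-1/2}.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:signed}}

The measure $\nu$ has total mass one and mean $G$. By \eqref{eq:G}, $Q'\le G/\alpha$ and $\rho'P_1\le G/\alpha$. Also $h\le2\rho'\le1$. For bounded $g$, these facts give
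\[
\E(\nu g)^2\le Q'g^2+h(8Q'g^2+2P_1g^2)\le13\,Gg^2/\alpha .
\]
Taking $g=f-Gf$ yields $\Var(\mu f)\le\Var_G(f)$. Hence $\E(\mu f)^2\le Gf^2$ for every bounded $f$.

Apply this to $\mu_1$ conditionally on the other signed samples, with $f(t)=\int\Phi(t,\cdot)\,d\mu_2\cdots d\mu_N$. It gives $\E\widehat\Phi^2\le\int\E f(t)^2\,dG(t)$, and induction on $N$ proves the inequality. The identity for the mean follows from independence. \qed

\subsection{Proof of Proposition \ref{pro:train}}

\paragraph{Budget (a).} Average $T$ independently trained copies of $\phi$, and truncate as in Lemma~\ref{lem:trunc}. The resulting detector $\phi_T$ has budget $(K_0,K_1,K_u)=Tk$ and satisfies
\begin{equation}\label{eq:stab}
\E v(\phi_T)_+\ge v(\bar\phi)-5\gamma .
\end{equation}

\paragraph{Budget (d).} Generate each of the $K_u$ unlabelled inputs of $\phi_T$ by taking a fresh alternative with probability $\rho$, and a fresh null otherwise. Return zero if this calls for more than $\rho K_u/\gamma$ alternatives. By Markov's inequality, that has probability at most $\gamma$.

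\paragraph{A guessing step.} Suppose $\phi_T$ needs $K$ points of one class, and its other inputs are supplied directly. Let $Z_1,\dots,Z_N$ be drawn from a mixture of the two classes. Call a tuple of $K$ distinct indices \emph{pure} if all its points belong to the required class. Assume that, outside an event of probability $\gamma$ for the class labels, a uniformly random tuple is pure with probability at least $e^{-\Lambda_0}$.

Draw $\lceil e^{\Lambda_0}/\gamma\rceil$ independent uniform tuples, train $\phi_T$ on each, and add the zero function to the list. Some tuple is pure with probability at least $1-2\gamma$. Given the class labels and the tuples, the first pure tuple is an i.i.d.\ sample from the required class. By \eqref{eq:stab},
\begin{equation}\label{eq:list}
\E\max_{\psi\text{ in the list}}v(\psi)\ge v(\bar\phi)-7\gamma .
\end{equation}

\paragraph{Budget (c).} By (a) we may assume $k_1\ge1$, so $K_1\ge T$. Guess the alternatives among $N=\lceil4K_1/\rho\rceil$ unlabelled points. By Chebyshev's inequality, at least $2K_1$ of these are alternatives, except with probability $1/K_1\le\gamma$. A tuple is then pure with probability at least $(K_1/N)^{K_1}\ge(\rho/5)^{K_1}$. The list thus has $\Lambda\le CK_1\log(1/\rho)$. Apply \eqref{eq:list} and Lemma~\ref{lem:select}(a), with $\rho'=\rho$ and fresh data.

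\paragraph{Budget (b).} Take $\rho'=\rho$ unless another value is given. Suppose first that we had $N=3K_0$ draws $Z_i$ from $G$, and guess the nulls among them. The weight $\theta$ of $P_1$ in $G$ lies in $[\alpha\rho/2,2\alpha\rho]$, and $3K_0\theta\ge T$. By Chebyshev's inequality, the number $s$ of alternatives among the $Z_i$ is at most $6K_0\theta\le K_0$, except with probability $\gamma^2$. A tuple is then pure with probability
\[
\prod_{i=0}^{s-1}\frac{2K_0-i}{3K_0-i}\ge2^{-s}.
\]
So the list has $\Lambda\le C\alpha\rho K_0$. Lemma~\ref{lem:select}(b) selects from it using $C\gamma^{-4}\rho k_0/\alpha$ alternatives and $C\gamma^{-4}k_0/\alpha$ unlabelled points.

Write the selected function as $\Phi(x;Z_1,\dots,Z_N,W)\in[0,1]$. Here $W$ collects the other inputs of $\phi_T$, the index tuples and the selection data. It is observable and independent of the $Z_i$. Put $f(x)=\E[\Phi(x;Z_1,\dots,Z_N,W)\mid W]$. Concavity of $v$ gives
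\[
\E v(f)\ge\E v(\Phi)\ge v(\bar\phi)-C\gamma .
\]

We now dispense with the $Z_i$. Integrate $\Phi(x;\cdot,W)$ against $N$ fresh signed samples. Do this $T$ times with the same $W$, and let $\hat f(x)$ be the average. Given $W$, Lemma~\ref{lem:signed} and $\Phi^2\le\Phi$ show that $\hat f(x)$ has mean $f(x)$ and variance at most $\gamma^2f(x)$. Lemma~\ref{lem:trunc}, applied given $W$, yields the required $\psi$.

The signed samples use $NT\lceil13/\alpha\rceil\le C\gamma^{-4}k_0/\alpha$ unlabelled points. They use a binomial number of alternatives, with mean between $T$ and $C\gamma^{-4}\rho k_0/\alpha$. Return zero if this number exceeds twice its mean. That has probability at most $\gamma^2$, so it lowers $\E v(\psi)_+$ by at most $\gamma^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}

We may assume that $\Gamma$ is below a small constant. Put $\epsilon=3\Gamma$. Call the nulls, alternatives or unlabelled data \emph{short} if $k_0>\epsilon n_0$, $k_1>\epsilon n_1$ or $k_u>\epsilon m$, respectively. By the definition of $\Gamma$, these three cases imply, respectively,
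\[
k_0\le\epsilon\alpha\min\{m,n_1/\rho\},\qquad k_1\le\frac{\epsilon\rho\min\{\alpha n_0,m\}}{\log(1/\rho)},\qquad k_u\le\epsilon\min\{n_0,n_1/\rho\}.
\]
The second implication uses $\Gamma\le1/3\le k_1/3$. In each case, the corresponding member of $(n_0,n_1/\rho,m)$ is strictly the smallest. Hence at most one dataset is short. If the nulls are short, then also $\alpha\rho k_0>3\Gamma/\Gamma_c\ge1$.

It follows that one of the four budgets in Proposition~\ref{pro:train} applies and is coordinatewise at most $2\epsilon n$. Choose $\gamma\le1/2$ of order $\Gamma^{1/5}$, with $\gamma^{-2}$ an integer and $2C\gamma^{-4}\epsilon\le\gamma$. Training then uses at most a fraction $\gamma$ of each dataset. Run Algorithm~\ref{alg} on the rest, so that $n_c\ge n_0/2$ and $m'\ge(1-\gamma)m$. By Proposition~\ref{pro:test}, the procedure is valid and has power at least
\[
v(\bar\phi)-C\gamma-C\Gamma_c^{1/2}-C(\rho m)^{-1/2}.\qquad\qed
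\]

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{sec:lower}

Put $\tau=4\alpha$ and $\kappa=\tau/(1-\tau)\in[4\alpha,20\alpha/3]$. We may assume $\rho m\ge1$. We use $\E(|\gH_1|-\rho m)_+\le(\rho m)^{1/2}$ throughout.

\paragraph{Step 1: calibration.} Suppose $\Gamma_c\ge100$. Take $\gX=\{0,1\}$, $P_0=\delta_0$ and $P_1=\delta_1$. The detector $\phi(x)=x$ has power one and meets level $\alpha$.

Consider a second model with prevalence $\rho_*=(1-\tau)\rho$, the same $P_1$, and a null law giving mass $\tau\rho/(1-\rho_*)$ to the point $1$. It has the same $Q$. In it, every test point is null with conditional probability at least $\tau$ given the data. So validity forces $\Pr(\gR\ne\emptyset)\le1/4$ there. The two laws of the data differ by at most $5\alpha\rho n_0\le0.05$ in total variation. Hence $\Pow_P(\gR)\le0.3+(\rho m)^{-1/2}$, which suffices. From now on, $\alpha\rho n_0>1/100$.

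\paragraph{Step 2: a family of distributions.} We specify $F_0=(1-\rho)P_0$ and $F_1=\rho P_1$ on a finite set. They depend on $\omega\in\Omega=\mathbb Z_J^d$, which has the uniform prior. The space has three parts.

The first part has $d$ blocks of $J$ cells. With $u=3\rho/(4d)$, cell $j$ of block $i$ has masses
\[
F_0(i,j)=u\,a_{j-\omega_i},\qquad F_1(i,j)=u\,b_{j-\omega_i}.
\]
The vectors $a,b$ are indexed from $0$ and sum to $\kappa$ and $1$. We call $(i,\omega_i)$ the \emph{good cell} of block $i$. There are three types; the last three columns are explained in Step 4.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
Type & $J$ & $a$ & $b$ & Null & Alternative & Unlabelled\\
\midrule
I & 2 & $(0,\kappa)$ & $(\frac12,\frac12)$ & $C\kappa\rho$ & $0$ & $\kappa^2\rho$\\
II & 2 & $(0,\kappa)$ & $(\frac{1+\kappa}2,\frac{1-\kappa}2)$ & $C\kappa\rho$ & $\kappa^2$ & $0$\\
III & 8 & $(\frac\kappa8,\dots,\frac\kappa8)$ & $(1,0,\dots,0)$ & $0$ & $C$ & $C\rho$\\
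\bottomrule
\end{tabular}
\end{center}

The second part, which is optional, is a \emph{code}. It consists of all pairs $(g,l)$ with $g:\Omega\to[L]$ and $l\in[L]$. Let $\eta$ be uniform on all pairs, and let $\eta_\omega$ be uniform on the pairs with $l=g(\omega)$. Then
\[
\eta_\omega\le L\eta,\qquad \mathrm{KL}(\eta_\omega\|\eta)=\log L,\qquad\chi^2(\eta_\omega\|\eta)=L-1 .
\]
Any $\omega'\ne\omega$ is consistent with $s$ draws from $\eta_\omega$ with probability $L^{-s}$. So these draws identify $\omega$ except with probability $8^dL^{-s}$.

The third part is a single point carrying the remaining mass of $F_0$ and $F_1$.

One of the following six cases holds. We take $d=\lfloor cd_*\rfloor$ for a small constant $c$. We take $L=\lfloor\alpha/\rho\rfloor$ in cases 3 and 4, and $L=2$ in case 5.
\begin{center}\footnotesize
\begin{tabular}{clclll}
\toprule
 & Case & Type & $(F_0,F_1)$ on the code & $d_*$ & $I_*$\\
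\midrule
1 & $\Gamma_0\ge C_0$, $m\le n_1/\rho$ & I & no code & $\alpha\rho k_0$ & $\alpha\rho(n_0+\alpha m)$\\
2 & $\Gamma_0\ge C_0$, $m>n_1/\rho$ & II & no code & $\alpha\rho k_0$ & $\alpha\rho n_0+\alpha^2n_1$\\
3 & $\Gamma_1\ge C_0$, $\alpha n_0\le m$ & II & $(\frac12\eta+\frac\rho4(\eta-\eta_\omega),\ \frac\rho4\eta_\omega)$ & $k_1\log L$ & $\alpha\rho n_0+n_1\log L$\\
4 & $\Gamma_1\ge C_0$, $\alpha n_0>m$ & III & $(\frac12\eta,\ \frac\rho4\eta_\omega)$ & $k_1\log L$ & $\rho m+n_1\log L$\\
5 & $\Gamma_u\ge C_0$, $n_0\le n_1/\rho$ & I & $(\frac12\eta_\omega,\ 0)$ & $k_u$ & $n_0+m$\\
6 & $\Gamma_u\ge C_0$, $n_0>n_1/\rho$ & III & no code & $\rho k_u$ & $n_1+\rho m$\\
\bottomrule
\end{tabular}
\end{center}
Since $\rho L\le\alpha$, all masses are nonnegative, and $F_1\le F_0/\kappa$ outside the blocks. In every case $d_*\ge C_0/100$.

\paragraph{Step 3: the detector.} In each block the detector either guesses the good cell and flags it, or abstains. It flags nothing else. We choose $c$ small, and then $C_0$ large, so that each good cell is found with probability at least $0.99$, for every $\omega$.
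\begin{itemize}
\item In cases 1 and 2, any training null in a block reveals the good cell. A null falls in a given block with probability at least $3\alpha\rho/d$. So the detector abstains with probability at most $e^{-3/c}$.
\item In cases 3 and 4, $k_1\ge C_0$. With probability at least $0.995$, at least $k_1/8$ alternatives fall in the code, and $8^dL^{-k_1/8}\le0.005$. The detector abstains unless exactly one $\omega$ is consistent with these points. Case 5 is the same, using the $k_u$ unlabelled points.
\item In case 6, it guesses the cell with the most unlabelled points. The count in the good cell has mean at least $k_uu\ge3/(4c)$. The total count in the other seven cells has mean at most $7k_uu/12$. Chebyshev's inequality applies.
\end{itemize}
The power is at least $0.99\cdot3/8>0.37$. For types I and II the detector never guesses wrongly, so $P_0\bar\phi=0$. For type III,
\[
P_0\bar\phi/Q\bar\phi\le\kappa/\{8\cdot0.99(1-\rho)\}\le\alpha .
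\]
So the detector meets level $\alpha$ at every $\omega$.

\paragraph{Step 4: information available to the procedure.} Let $I$ be the mutual information between $\omega$ and the procedure's data. The observations are independent given $\omega$. So $I$ is at most the sum of their average Kullback--Leibler divergences from any fixed reference laws. Our references are uniform within blocks and have $\eta$ in place of $\eta_\omega$. The mass of each block and of each part is free of $\omega$, so their contributions add.

The first table bounds the contribution of the blocks for one observation of each kind. It follows from $\mathrm{KL}\le\log J$ and $\mathrm{KL}\le\chi^2$ within a block. In cases 3 and 4, the code adds at most $\log L$ for an alternative. It adds at most $\rho^2L\le\alpha\rho$ for a null in case 3 and for an unlabelled point in case 4, by the $\chi^2$ bound. In case 5 it adds at most $\log2$ for a null or an unlabelled point. All its other contributions are zero.

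Thus $I\le CI_*$. In cases 3 and 4, $\log L\ge\frac12\log(\alpha/\rho)\ge\frac14\log(1/\rho)$, because $\rho\le\alpha^2$. Comparing the last two columns of the second table now gives $I/d\le C/C_0$ in every case.

\paragraph{Step 5: power of a valid procedure.} Expectations now include the prior. Let $\ell_j$ be the posterior probability that test point $j$ is null, and put $B=\sum_{j\in\gU}(1-\ell_j/\tau)_+$. Then $\sum_{j\in\gR}\ell_j\ge\tau(|\gR|-B)_+$, so FDR control gives
\[
\E\frac{(|\gR|-B)_+}{1\vee|\gR|}\le\frac\alpha\tau=\frac14 .
\]
We also have
\[
|\gR\cap\gH_1|\le\min\{|\gR|,\rho m\}+(|\gH_1|-\rho m)_+,\qquad\min\{|\gR|,\rho m\}\le B+\rho m\frac{(|\gR|-B)_+}{1\vee|\gR|}.
\]
So the average power is at most $1/4+(\rho m)^{-1/2}+\E B/(\rho m)$.

Condition on all data except one test point. Let $\bar F_0,\bar F_1$ be the posterior means of $F_0,F_1$, and let $\pi_i$ be the posterior law of $\omega_i$. By Bayes' formula,
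\[
\E B=m\,\E\sum_x\{\bar F_1(x)-\bar F_0(x)/\kappa\}_+ .
\]
Points outside the blocks contribute nothing. In block $i$, the expression in braces is $u$ times the convolution of $b-a/\kappa$ with $\pi_i$. It vanishes when $\pi_i$ is uniform, so the block contributes at most $2u\|\pi_i-\mathrm{unif}\|_1$. The $\omega_i$ are independent under the prior, so their separate mutual informations sum to at most $I$. The Pinsker and Cauchy--Schwarz inequalities give
\[
\E B/(\rho m)\le(2u/\rho)(2dI)^{1/2}\le3(I/d)^{1/2}\le0.02
\]
for $C_0$ large. Hence, at some $\omega$, the power is at most $0.27+(\rho m)^{-1/2}$. Together with Step 3, this proves the claim. \qed

\subsection{Proof of Proposition \ref{pro:unknown}}

We may assume that $\gamma$ is small. Consider each positive multiple $\tilde\rho\le\alpha/2$ of $N^{-4}$ at which $\Gamma\le4\gamma^5$. Learn $\psi_{\tilde\rho}$ as in the proof of Theorem~\ref{thm:main}(i), treating $\tilde\rho$ as the prevalence. All these runs use the same fraction $C\gamma$ of the data.

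The true $\rho$ satisfies $\alpha\rho\ge1/N$. The grid point in $(\rho-N^{-4},\rho]$ is at least $\rho/2$, so it is among those considered. Moving from it to $\rho$ changes the laws of our training data and of the detector's by at most $N^{-3}$ in total variation. It changes $1/\beta$, which is at most $2N$, by at most $2N^{-2}$. So both $\E v(\psi_{\tilde\rho})_+$ and $v(\bar\phi)$ change by at most $C/N\le C\alpha\rho$. The list of all the $\psi_{\tilde\rho}$, with zero added, therefore has $\E\max v\ge v(\bar\phi)-C(\gamma+\alpha\rho)$.

To select without knowing $\rho$, use $\tilde v(\psi)=v(\psi)-P_0\psi$. By \eqref{eq:id},
\[
\rho\tilde v(\psi)=Q\psi-P_0\psi-(P_0\psi-\alpha Q\psi)_+/\alpha .
\]
Maximise the empirical version of the right side on $\lceil\gamma n_0\rceil$ fresh nulls and $\lceil\gamma m\rceil$ fresh test points. The proof of Lemma~\ref{lem:select}(a) applies with $\Lambda\le C\log N$, because $\tilde v\le v$ and the estimation error of $\tilde v(\psi_i)$ is at most $3Dw_i$. The maximiser of $v$ has $P_0\psi\le2\beta$, so the expected loss in $v$ is at most $C\gamma+2\beta$. Apply Proposition~\ref{pro:test} to the remaining data. \qed

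\subsection{Proof of Theorem \ref{thm:pool}}

Put $N=n_0+m$ and $\rho'=\rho m/N\in[\rho/2,\rho]$. The law $\mathrm{Bin}(t,p)$ is within $p$ of $\mathrm{Poisson}(tp)$ in total variation \citep{barbour}. So $\mathrm{Bin}(m,\rho)$ is within $2\rho$ of $\mathrm{Bin}(N,\rho')$. By conditioning on the number of alternatives, the pooled list with its class labels is within $2\rho$ of $N$ i.i.d.\ labelled draws with prevalence $\rho'$. We call the latter the \emph{i.i.d.\ model}.

\paragraph{(i) Upper bound.} We may assume that $\Gamma_p$ is small. Take $\gamma$ to be a suitable constant times $\Gamma_p^{1/5}$. Apply Proposition~\ref{pro:train}(b) to $\gD_1$ and the first $\lfloor\gamma N\rfloor$ entries of the list. This gives $\E v(\psi)_+\ge v(\bar\phi)-C\gamma-2\rho$.

Give these entries score zero, and run Algorithm~\ref{alg} on the others. The resulting procedure is pooled and valid. Training removes an expected fraction at most $\gamma$ of each of $\gD_0$ and $\gD_u$. So $n_c\ge n_0/2$ and $m'\ge m/2$, except with probability $4\gamma$. Proposition~\ref{pro:test} and $\rho m\ge1/\Gamma_c$ give the bound.

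\paragraph{(ii) Lower bound.} Use the family of Section~\ref{sec:lower} with no code, with $\rho'$ in place of $\rho$, and with $\kappa=400\alpha\le1/2$. Take type I if $\rho m\le n_1$, and type II otherwise. In the i.i.d.\ model, the information about $\omega$ in the list and $\gD_1$ is at most $I_p=\kappa^2\min\{\rho m,n_1\}$.

Let $d=\lceil C_1(1+I_p)\rceil$ for a large constant $C_1$. For $c_0$ small and $C_0$ large, we have $d\le\rho m$ and $d\le\alpha\rho k_0$. The detector of cases 1 and 2 then has power above $0.37$, and $P_0\bar\phi=0$.

Sort the list by decreasing score, breaking ties by position. The procedure rejects the test points among the first $\hat r$ entries, for some random $\hat r$. For fixed $r$, let $O_r$ count the entries among the first $r$ that lie outside the good cells.

We first work in the i.i.d.\ model. Condition on the covariates in the list, on $\gD_1$ and on the scores. The likelihood factorises over blocks, so the $\omega_i$ are independent. Let $s_i$ be the distance from $1/2$ of the posterior probability that $\omega_i=0$, and let $N_i$ count the entries in block $i$. Then $O_r$ has conditional mean at least $r/2-\sum_is_iN_i$ and conditional variance at most $\sum_iN_i^2$. Pinsker's inequality gives $\E\sum_is_i^2\le I_p/2$, and $\E\sum_iN_i^2\le6(\rho m)^2/d$. By the Cauchy--Schwarz and Markov inequalities,
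\[
\Pr(O_r<r/4)\le\frac4r\,\E(r/2-O_r)_+\le\frac{C\rho m}{r\sqrt{C_1}} .
\]
Now condition on $\omega$ as well. Entries outside the good cells are independently null, each with probability at least $\kappa$. So if $O_r\ge r/4$, the first $r$ entries contain at least $\kappa r/8$ nulls, except with probability $C/(\kappa r)$. Take a union bound over $r=r_0,2r_0,4r_0,\dots$ up to $N$, where $r_0=\lceil\rho m/200\rceil$. Then return to the true model, at a cost of $2\rho$.

In the true model, given the list and its class labels, the null test points form a uniform subset of the nulls. They make up at least a third of the nulls unless $|\gH_1|>m/2$, which has probability at most $2\rho$. Chebyshev's inequality for the hypergeometric law then gives at least $\kappa r/48$ null test points among the first $r$ entries, except with probability $C/(\kappa r)$.

The total failure probability over the grid is at most $C\{C_1^{-1/2}+(\alpha\rho m)^{-1}+\rho\}\le1/200$. Otherwise, for every $r\ge r_0$, the first $r$ entries contain at least $\kappa r/96\ge4\alpha r$ null test points. FDR control therefore forces $\Pr(\hat r\ge r_0)\le1/4+1/200$. The average power is at most
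\[
1/200+(1/4+1/200)+(\rho m)^{-1/2}\le0.27 ,
\]
which is at least $1/10$ below the power of the detector. \qed

\end{document}
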